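# Locality of Root Causal Shapley Values with Latent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample-specific root causal analysis scores each variable with a Shapley value. Under latent confounding, Strobl and Lasko compute these values over *inducing terms* and propose to use only the neighbors of each term in a sparse dependence graph. Neighbors do not suffice, so we ask how much of the graph a Shapley value depends on. For arbitrary non-Gaussian sources, the minimax error from a window $B$ equals half the probability that a percolation cluster leaves $B$, up to an additive $1/(2|B|)$. No radius therefore suffices even on the square grid. This obstruction disappears when the sources are log-concave with bounded curvature and each enters at most two inducing terms. A window of radius $r$ then achieves error $O(1/r)$ on every graph and at every strength of confounding. The rate is optimal, and the error need not vanish once a source may enter three terms.

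## 1 Introduction

Root causal inference attributes the disease of an individual patient to exogenous perturbations. Latent confounders make the perturbations impossible to recover exactly. Strobl and Lasko (2022) therefore recover contaminated versions called inducing terms, together with an undirected graph $\mathcal G$ that records their dependencies. They then rank the variables by the conditional Shapley values of these terms.

Each Shapley value involves non-linear regressions on arbitrarily large sets of terms. Sampling reduces the number of regressions but not their dimension. The graph suggests a remedy: regress only on terms near the one being scored.

Consider however the model
$$O_1\leftarrow L_1\rightarrow O_2\leftarrow L_2\rightarrow O_3\leftarrow L_3\rightarrow O_4 .$$
The graph $\mathcal G$ is a path, and $O_4$ is independent of $O_1$. Conditioning on $O_2$ and $O_3$ can nevertheless make $O_4$ highly informative about $O_1$. The Shapley value averages over all conditioning sets, including this one. We thus ask: *how far into the dependence graph must we look to compute a Shapley value?*

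> We make the following contributions:
> - We determine the minimax error of local computation on every graph, up to a term that vanishes as the window grows. The error is a percolation probability (Theorem 1).
> - We prove that regular log-concave sources with pairwise confounding give error $O(1/r)$ at radius $r$. The constant depends on neither the graph nor the coefficients. A bounded condition number gives an exponential rate instead (Theorem 2).
> - We show that the rate $1/r$ is optimal and that neither of its two hypotheses can be dropped (Theorem 3).

Earlier error bounds for local Shapley values assume that distant variables interact weakly (Chen et al., 2019; Yang et al., 2026). Our $O(1/r)$ bound holds even when they are almost perfectly dependent given some coalitions. Section 8.1 reviews related work, and Section 8.2 contains the proofs.

## 2 Structural Equation Models & Inducing Terms

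We consider an acyclic linear model over $q$ observed variables $\boldsymbol O$ and latent variables $\boldsymbol L$:
$$O_j=\sum_k O_k\beta_{kj}+\sum_l L_l\gamma_{lj}+E_j .$$
We call the members of $\boldsymbol T=\boldsymbol E\cup\boldsymbol L$ *sources*. They are independent and centered, with finite variances and non-Gaussian densities. A terminal diagnosis $D$ has log-odds $f+\alpha$, where $f\neq0$ is a linear combination of $\boldsymbol O$.

We recall three definitions from Strobl and Lasko (2022).

- A *directed inducing path* joins a source to $O_j$. Its colliders are ancestors of $O_j$, and its non-colliders are latent. Let $\boldsymbol C_j$ contain the sources with such a path.
- The *inducing term* is $E_j^*=\sum_{T_t\in\boldsymbol C_j}T_t\theta_{tj}$, where $\theta_{tj}$ is the total effect of $T_t$ on $O_j$.
- The *dependence graph* $\mathcal G$ joins $j$ and $k$ when $\boldsymbol C_j\cap\boldsymbol C_k\ne\emptyset$.

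We write
$$E_j^*=\langle a_j,\boldsymbol T\rangle,\qquad f=\langle a,\boldsymbol T\rangle,$$
and denote the entries of $a_j$ by $a_{tj}$. The vectors $a_j$ are linearly independent, because their coefficients on $\boldsymbol E$ form a unit triangular matrix. We use $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the $L^2$ norm of a random variable.

A model is *pairwise* if each source belongs to at most two sets $\boldsymbol C_j$. This holds, for example, when every latent variable has two children and neither child is an ancestor of the other. A model is *flat* if it has no edges between observed variables, in which case $\boldsymbol E^*=\boldsymbol O$.

We treat $\boldsymbol E^*$ and $\mathcal G$ as known. We therefore do not impose faithfulness, which serves only to recover them from data.

## 3 Shapley Values & Local Rules

Fix a vertex $i$. Give the vertices independent arrival times $\tau_j$, uniform on $[0,1]$, and let $W=\{j:\tau_j<\tau_i\}$. The Shapley value of $E_i^*$ is
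$$S_i^*=\mathbb E_\tau\,\Delta_Wf,\qquad \Delta_WY=\mathbb E(Y\mid \boldsymbol E^*_{W\cup i})-\mathbb E(Y\mid \boldsymbol E^*_W).$$
Each $\Delta_W$ is an orthogonal projection in $L^2$.

Theorem 2 of Strobl and Lasko (2022) expresses $S_i^*$ through the neighbors of $i$, as a multiple of the coefficient of $E_i^*$ in $f$. That formula does not hold in general. Take $O_1=L+E_1$, $O_2=L+E_2$ and $f=O_2$, with identically distributed sources. The formula returns zero for $i=1$, whereas
$$S_1^*=\tfrac12\mathbb E(O_2\mid O_1)=O_1/4.$$
Conditional Shapley values are known to credit unused features in this way (Sundararajan and Najmi, 2020). Some other local formula might still work, so we consider all of them at once.

**Definition 1.** Let $B\ni i$ be a set of vertices. A *$B$-local rule* receives $\mathcal G$ and the exact joint law of $(f,\boldsymbol E_B^*)$. It returns a measurable function $\widehat S$ of $(f,\boldsymbol E^*_B)$. Its *error* is $\|\widehat S-S_i^*\|/\|f\|$. The *risk* of a class of models is the infimum, over rules, of the worst-case error in the class.

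Let $B_r$ denote the ball of radius $r$ around $i$ in $\mathcal G$. The simplest $B_r$-local rule discards all terms outside the ball:
$$S_i^{(r)}=\mathbb E_\tau\,\Delta_{W\cap B_r}f .$$
This is the L-Shapley truncation of Chen et al. (2019), applied to the present game.

## 4 Arbitrary Sources & Percolation

Given $\tau_i=p$, every other vertex lies in $W$ independently with probability $p$. The set $W$ is thus a site percolation on $\mathcal G$. Let the *cluster* $K$ be the connected component of $i$ in the subgraph induced by $W\cup i$.

**Proposition 1.** *We have $\Delta_Wf=\Delta_{K\setminus i}f$. Hence*
$$S_i^*=\sum_{A}\frac{(|A|-1)!\,|\partial A|!}{(|A|+|\partial A|)!}\,\Delta_{A\setminus i}f,$$
*where $A$ ranges over the connected sets containing $i$, and $\partial A$ contains the vertices outside $A$ that are adjacent to $A$.*

In other words, $S_i^*$ is a Myerson value (Myerson, 1977), and clusters take the place of neighborhoods. A local rule can evaluate every cluster inside its window. The remaining clusters have total weight
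$$\rho(B)=\mathbb P_\tau(K\not\subseteq B).$$
This one number essentially determines the risk.

**Theorem 1.** *Let $\mathcal G$ be any finite graph and $B\ni i$ any connected set. The risk $R(\mathcal G,B)$ of the class of all models with dependence graph $\mathcal G$ satisfies*
$$\frac{\rho(B)}2-\frac1{2|B|}\;\le\;R(\mathcal G,B)\;\le\;\frac{\rho(B)}2 .$$
*The lower bound already holds for flat pairwise models in which all parents of $D$ lie in $B$.*

**Corollary 1.** *Let $\mathcal H$ be an infinite, connected, locally finite graph containing $i$. Let $\mathcal G_r$ be any finite induced subgraph containing $B_{r+1}$. Then*
$$\lim_{r\to\infty}R(\mathcal G_r,B_r)=\frac12\int_0^1\vartheta(p)\,dp,$$
*where $\vartheta(p)$ is the probability that $i$, declared open, lies in an infinite cluster of site percolation on $\mathcal H$. The limit is zero if and only if the critical probability of $\mathcal H$ equals one.*

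Sparsity is therefore not enough. The risk stays bounded away from zero on the square grid and on the tree of degree three.

## 5 Log-Concave Sources

The lower bound uses multimodal sources that relay information along all open paths simultaneously. We now exclude such sources.

**Definition 2.** A source is *$\kappa$-regular* if, after rescaling, its density is proportional to $e^{-V}$ with $V\in C^2(\mathbb R)$ and $1\le V''\le\kappa$.

For example, an equal mixture of $N(\mu,1)$ and $N(-\mu,1)$ with $0<\mu<1$ is $\kappa$-regular for $\kappa=1/(1-\mu^2)$. The definition restricts the shape of a source but not its scale, so confounding may be arbitrarily strong. Our main result is the following.

**Theorem 2.** *Suppose that all sources are $\kappa$-regular.*

*(a) If the model is pairwise, then*
$$\|S_i^*-S_i^{(r)}\|\le\frac{384\,\kappa^2}{r+1}\,\|f\| .$$

*(b) If the correlation matrix of $\boldsymbol E^*$ has condition number at most $\chi$, then, whether or not the model is pairwise,*
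$$\|S_i^*-S_i^{(r)}\|\le8\kappa^{3/2}\Big(1+\frac1{4\kappa\sqrt\chi}\Big)^{-(r+1)/2}\|f\| .$$

Part (a) does not involve the number of variables, the degrees or the coefficients. It applies to grids, trees and expanders, although the cluster of $i$ may there reach far beyond the window with constant probability.

The proof shows that the error is controlled by a *single random walk* whose transition probabilities do not depend on $W$. Such a walk leaves $B_r$ while staying in $W\cup i$ with probability at most $p^{r+1}$, however many open paths exist. Integration over $p$ produces the rate.

On graphs of bounded degree, either part therefore approximates $S_i^*$ using regressions whose dimension does not grow with $q$.

## 6 Sharpness

**Theorem 3.** *Fix any non-Gaussian density $g$ with mean zero and finite variance. For every $r\ge1$, there are classes of flat models with the following risks for $B_r$-local rules.*

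*(a) The risk is at least $1/(2r+4)$. The graph is a path, the models are pairwise, and every source has density $g$ up to scale.*

*(b) The risk is at least $\ln2-\frac12>0.19$. The graph has degree at most four, every latent variable has three children, and every source has density $g$ up to scale.*

*(c) The risk is at least $0.02$. The graph is a tree of degree at most five, the models are pairwise, and $\chi\le2$. All source laws and coefficients come from a finite list that does not depend on $r$.*

Choosing a $\kappa$-regular $g$ in (a) and (b) gives the following picture for fixed $\kappa>1$.

| Sources | Confounding | Risk at radius $r$ |
|---|---|---|
| arbitrary | pairwise or arbitrary | $\rho(B_r)/2$ on every graph, up to $1/(2\lvert B_r\rvert)$ |
| $\kappa$-regular | pairwise, any strength | $\Theta(1/r)$ on the worst graph |
| $\kappa$-regular | three children, any strength | at least $0.19$ on the worst graph |
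| $\kappa$-regular | bounded $\chi$ | $e^{-\Omega(r)}$ on every graph |
| fixed and multimodal | pairwise, $\chi\le2$ | at least $0.02$ on the worst graph |

## 7 Conclusion

A sparse dependence graph does not by itself make root causal Shapley values local. Percolation decides locality for arbitrary sources. Regular log-concave sources restore locality on every graph when confounding is pairwise or well conditioned.

Our results concern population quantities, and we report no experiments. Errors are measured relative to the standard deviation of the log-odds, and the constants in Theorem 2 are not optimized. We do not know whether Theorem 2(a) extends to all log-concave sources, such as uniform ones.

## 8 Appendix

### 8.1 Related Work

The closest work is that of Chen et al. (2019). They bound the truncation error of a log-probability game by $4\varepsilon$, assuming that conditional dependence on distant features is at most $\varepsilon$ for *every* conditioning set. They also connect local Shapley values to the Myerson value. Yang et al. (2026) bound a similar truncation in data valuation by the total non-local interaction. We instead derive a rate from the structural model and prove lower bounds against all local rules. The path in Theorem 3(a) shows that a bound uniform over conditioning sets cannot yield Theorem 2(a).

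Theorem 2(b) follows a familiar pattern, in which a spectral gap implies exponential decay. Examples include Demko et al. (1984) for matrices, Helffer and Sjöstrand (1994) for convex potentials, and Rebeschini and Tatikonda (2015) for network flows. Theorem 2(a) assumes no gap and obtains its decay from the random coalition. To our knowledge, neither it nor Theorem 1 has appeared before.

Our proofs borrow several tools:

- The integral over $p$ is due to Owen (1972).
- The weighted estimates follow Combes and Thomas (1973) and Agmon (1982). The coupling of diffusions follows Funaki and Spohn (1997).
- Keller et al. (2018) build Hardy inequalities on graphs from square roots of superharmonic functions.
- Boman et al. (2005) give the rescaling to diagonal dominance. Malioutov et al. (2006) develop related walk expansions for Gaussians.
- The lower bound of Theorem 1 adapts the Benaloh–Rudich secret-sharing scheme for connectivity (see Beimel, 2011). Theorem 3(c) uses the AND–OR amplification of Valiant (1984).

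### 8.2 Proofs

#### Proposition 1

Write $f=f_1+f_2$, where $f_1$ collects the sources in $\bigcup_{j\in K}\boldsymbol C_j$. No edge joins $K$ to $W\setminus K$, so $(f_1,\boldsymbol E_K^*)$ is independent of $(f_2,\boldsymbol E^*_{W\setminus K})$. Therefore $\Delta_Wf_1=\Delta_{K\setminus i}f_1$ and $\Delta_Wf_2=0=\Delta_{K\setminus i}f_2$. The formula follows from
$$\mathbb P_\tau(K=A)=\int_0^1p^{|A|-1}(1-p)^{|\partial A|}dp.\qquad\blacksquare$$

#### Two lemmas for the lower bounds

For a non-constant $Y\in L^2$, define the *share*
$$\eta(Y)=\mathbb E_\tau\|\Delta_WY\|^2/\operatorname{Var}Y.$$
If $Y$ and $Y'$ are standardized, then $|\eta(Y)-\eta(Y')|\le2\|Y-Y'\|$, because each $\Delta_W$ is a projection.

**Lemma 1.** *Suppose that two models have the same graph and the same law of $(f,\boldsymbol E^*_B)$, with shares $\eta_0(f)$ and $\eta_1(f)$. Every $B$-local rule then has error at least $|\eta_0(f)-\eta_1(f)|/2$ in one of them.*

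*Proof.* We may assume $\widehat S\in L^2$. In each model, $\mathbb E(fS_i^*)=\eta(f)\|f\|^2$. The number $\mathbb E(f\widehat S)$ is the same in both. Apply the Cauchy–Schwarz inequality to $\mathbb E[f(\widehat S-S_i^*)]$. ∎

A *digit system* on $\mathcal G$ consists of finitely many independent bounded integer variables, each owned by a vertex or an edge. Every vertex $j$ displays *digits* $Y_{j0},Y_{j1},\dots$, which are integer linear combinations of the variables owned by $j$ and its edges. We require that every edge own a variable, and that every edge variable occur in a digit at both endpoints.

**Lemma 2.** *For every digit system and $\delta>0$, there is a flat pairwise model with graph $\mathcal G$ such that:*

1. *$\|O_j-(Y_{j0}-\mathbb EY_{j0})\|\le\delta$ for all $j$;*
2. *$\mathbb E(Z\mid\boldsymbol O_A)=\mathbb E(Z\mid\text{digits of }A)$ for every vertex set $A$ and every function $Z$ of the integer variables.*

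*Proof.* Set $\widetilde O_j=\sum_mM^{-m}Y_{jm}$. For large $M$, this number is close to $Y_{j0}$ and determines all digits of $j$. It also has a non-zero coefficient on each incident edge variable.

Make each edge variable a latent variable, and let $E_j$ be the part of $\widetilde O_j$ owned by $j$. Add an independent uniform variable on $[-\zeta,\zeta]$ to every source. The sources are now bounded and have densities, and $O_j$ equals $\widetilde O_j$ plus a small perturbation.

Since $\widetilde O_j$ takes finitely many values, $O_j$ determines both $\widetilde O_j$ and the perturbation when $\zeta$ is small. The perturbations are jointly independent of the integer variables, which gives the second claim. Finally, center the sources. ∎

The required $M$ and $\zeta$ depend only on $\delta$ and the digit patterns at single vertices. We use common values whenever we compare two systems.

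#### Theorem 1 and Corollary 1

*Upper bound.* Consider the local rule
$$\widehat S=\mathbb E_\tau\big[\mathbf 1(K\subseteq B)\Delta_{K\setminus i}f\big]+\rho(B)f/2 .$$
Proposition 1 gives
$$S_i^*-\widehat S=\mathbb E_\tau[\mathbf 1(K\not\subseteq B)(\Delta_Wf-f/2)].$$
The operator $2\Delta_W-I$ is an isometry, so $\|\Delta_Wf-f/2\|=\|f\|/2$. The triangle inequality gives the bound.

*Lower bound.* Orient a spanning tree of $B$ away from $i$. Let $i$ own a fair bit $Z$. Introduce independent *masks*, uniform on $\{1,\dots,N\}$:

- $G_e$ for each tree edge $e$;
- $H_e$ for each edge $e$ of $\mathcal G$;
- $J_j$ for each vertex $j\ne i$.

Put $J_i=Z$. Vertex $j$ displays $H_e-J_j$ for each incident edge $e$. Its leading digit is
$$Y_{j0}=Z\,\mathbf 1(j=i)+\sum_{e\text{ into }j}G_e-\sum_{e\text{ out of }j}G_e ,$$
where the sums run over tree edges. This defines system 0. System 1 differs only in that $J_j=0$ for all $j\notin B$.

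Apply Lemma 2 to both systems and let $f=\sum_{j\in B}O_j$. The two models have the same law of $(f,\boldsymbol O_B)$. Since $\sum_{j\in B}Y_{j0}=Z$, we have $\|f-(Z-\frac12)\|\le|B|\delta$. The bit $Z$ occurs only in digits of $i$, so
$$\Delta_WZ=\mathbb E(Z\mid\text{digits of }W\cup i)-\tfrac12 .$$
We make three observations.

1. If $K\subseteq B$, then $\|\Delta_Wf\|$ is the same in both models by Proposition 1.

2. Suppose $K\not\subseteq B$ in model 1. Adjacent vertices $j,k\in K$ reveal $J_j-J_k$. Summing along a path from $i$ to a vertex outside $B$ reveals $Z$. Hence $\|\Delta_WZ\|^2=\operatorname{Var}Z$.

3. Suppose that some $k\in B$ lies outside $W\cup i$ in model 0. Add one to $Z$, to every mask $H_e$ and $J_j$, and to each $G_e$ on the tree path from $i$ to $k$. No digit of $W\cup i$ changes. The laws of these digits given $Z=0$ and given $Z=1$ are thus within total variation $n/N$, where $n$ counts the masks. This distance equals $\mathbb E|2\Delta_WZ|$, and $|2\Delta_WZ|\le1$. Hence $\|\Delta_WZ\|^2\le(n/N)\operatorname{Var}Z$.

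The event $B\subseteq W\cup i$ has probability $1/|B|$. Consequently
$$\liminf_{\delta\to0}\,[\eta_1(f)-\eta_0(f)]\ge\rho(B)-\frac1{|B|}-\frac nN .$$
Apply Lemma 1 and let $N\to\infty$.

For the corollary, the events $\{K\not\subseteq B_r\}$ depend only on the vertices of $B_{r+1}$. In $\mathcal H$, they decrease to the event that $K$ is infinite. Hence $\rho(B_r)\to\int_0^1\vartheta(p)\,dp$, while $|B_r|\to\infty$. ∎

#### Theorem 2

We use two standard facts about a density proportional to $e^{-V}$ on an affine space, with $I\preceq\nabla^2V\preceq\kappa I$:

- An $L$-Lipschitz function has variance at most $L^2$ (Brascamp and Lieb, 1976).
- The Langevin diffusion $dX=-\nabla V(X)\,ds+\sqrt2\,d\mathsf B$, started anywhere, converges to this law in quadratic Wasserstein distance.

Rescale the sources so that their potentials satisfy $1\le V_t''\le\kappa$. The first fact gives $\operatorname{Var}T_t\le1$. Integration by parts gives $\mathbb E[T_tV_t'(T_t)]=1$ and $\mathbb E[V_t'(T_t)^2]=\mathbb EV_t''(T_t)\le\kappa$, so $\operatorname{Var}T_t\ge1/\kappa$. Hence
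$$|b|^2/\kappa\le\|\langle b,\boldsymbol T\rangle\|^2\le|b|^2\quad\text{for all }b.\tag{1}$$

Set $\epsilon=1/(4\sqrt\kappa)$. Given a vertex set $U$, consider positive weights $w_j$ for $j\in U$ and positive weights $\omega_t$ for all sources. Write $\Omega=\operatorname{diag}(\omega_t)$. For $x\in\mathbb R^U$, put
$$x^0=\sum_{j\in U}x_ja_j,\qquad x^\pm=\sum_{j\in U}x_j(\Omega/w_j)^{\pm1}a_j .$$
We call the weights a *gauge on $U$* if
$$|x^\pm-x^0|\le\epsilon|x^0|\quad\text{for all }x\text{ and both signs}.\tag{2}$$
A gauge remains a gauge if we restrict it to a subset of $U$, multiply all weights by a constant, or invert all weights.

**Lemma 3.** *Let $U'\subseteq U$, and take a gauge on $U$ with $w_j=1$ on $U\setminus U'$. Every $Y=\langle b,\boldsymbol T\rangle$ then satisfies*
$$\|\mathbb E(Y\mid\boldsymbol E_U^*)-\mathbb E(Y\mid\boldsymbol E^*_{U'})\|\le2\kappa|\Omega b| .$$

*Proof.* Let $\mathcal U$ and $\mathcal U'$ be the spans of the $a_j$ over $U$ and $U'$. Let $Q$ be the orthogonal projection onto $\mathcal U^\perp$, and let $\mathcal N=\mathcal U\cap\mathcal U'^{\perp}$. For $x\ne0$, inequality (2) bounds the angle between $x^+$ and $x^-$ by $2\arcsin\epsilon$. Its cosine is therefore at least
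$$c_0=1-2\epsilon^2=1-\frac1{8\kappa}.$$

*Step 1: $|\Omega^{-1}Q\Omega z|\le|z|/c_0$ for all $z$.*

Let $y=\Omega^{-1}Q\Omega z$. Then $z-y\in\Omega^{-1}\mathcal U$, so $z-y=x^-$ for some $x$. The claim is clear if $x=0$. Otherwise, note that $y\perp x^+$ because $\Omega^{-1}x^+\in\mathcal U$. The angle bound gives $\langle y,x^-\rangle^2\le(1-c_0^2)|y|^2|x^-|^2$. Therefore
$$|z|^2=|y+x^-|^2\ge|y|^2-\frac{\langle y,x^-\rangle^2}{|x^-|^2}\ge c_0^2|y|^2 .$$

*Step 2: $|\Omega^{-1}u|\le\sqrt2|u|$ for all $u\in\mathcal N$.*

Write $u=\sum_jx_jw_ja_j$, so that $\Omega^{-1}u=x^-$. We have $\langle u,a_j\rangle=0$ on $U'$ and $w_j^{-1}=w_j$ on $U\setminus U'$. Thus
$$\langle x^-,x^+\rangle=\sum_jx_jw_j^{-1}\langle u,a_j\rangle=\sum_jx_jw_j\langle u,a_j\rangle=|u|^2 .$$
The left side is at least
$$c_0\frac{1-\epsilon}{1+\epsilon}|x^-|^2\ge\frac78\cdot\frac35|x^-|^2\ge\frac12|x^-|^2.$$

*Step 3: the response of the conditional mean.*

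Conditioning on $\boldsymbol E_U^*$ means fixing the projection $z$ of $\boldsymbol T$ onto $\mathcal U$. The conditional density on $z+\mathcal U^\perp$ is proportional to $e^{-V}$, where $V=\sum_tV_t$. Let $m(z)$ be its mean.

Fix $u\in\mathcal N$. Run
$$dX_s=-Q\nabla V(X_s)\,ds+\sqrt2\,Q\,d\mathsf B_s$$
from $z+u$ and from $z$ with the same Brownian motion. The difference $\xi_s$ of the two solutions satisfies $\xi_0=u$ and $\dot\xi_s=-Q\Lambda_s\xi_s$. Here $\Lambda_s$ is the average Hessian of $V$ on the segment between them. It is *diagonal*, with entries in $[1,\kappa]$.

Since $Q\xi_s=\xi_s-u$, we have $\dot\xi_s=-\kappa(\xi_s-u)+Q(\kappa I-\Lambda_s)\xi_s$. Hence
$$\xi_s=u+\int_0^se^{-\kappa(s-s')}Q(\kappa I-\Lambda_{s'})\xi_{s'}\,ds' .$$
Let $\Gamma_s=\max_{s'\le s}|\Omega^{-1}\xi_{s'}|$. Diagonal matrices commute, so Steps 1 and 2 give
$$\Gamma_s\le\sqrt2|u|+\frac{1-1/\kappa}{c_0}\,\Gamma_s .$$
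We have $1-(1-1/\kappa)/c_0\ge7/(8\kappa)$, and thus $\Gamma_s\le2\kappa|u|$. Taking expectations and letting $s\to\infty$ yields
$$|\langle b,m(z+u)-m(z)\rangle|\le2\kappa|\Omega b|\,|u| .$$

*Step 4: the conditional variance.*

Given $\boldsymbol E^*_{U'}$, the vector $\boldsymbol T$ has density proportional to $e^{-V}$ on a translate of $\mathcal N\oplus\mathcal U^\perp$. By Step 3, $\mathbb E(Y\mid\boldsymbol E_U^*)$ is a $2\kappa|\Omega b|$-Lipschitz function on that space. Its conditional mean is $\mathbb E(Y\mid\boldsymbol E^*_{U'})$. The Brascamp–Lieb inequality completes the proof. ∎

**Lemma 4.** *If a gauge on $W\cup i$ has $w_j=1$ on $W\setminus B_r$, then*
$$\|\Delta_Wf-\Delta_{W\cap B_r}f\|\le8\kappa^{3/2}\sqrt{w_i}\,\|f\| .$$

*Proof.* Put $W'=W\cap B_r$. Write $a=b+b'$, where $b$ keeps the coordinates with $\omega_t\le\sqrt{w_i}$. Both $|\Omega b|$ and $|w_i\Omega^{-1}b'|$ are at most $\sqrt{w_i}|a|$.

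Apply Lemma 3 to $b$ with the pairs $(U,U')=(W\cup i,W'\cup i)$ and $(W,W')$. This gives
$$\|(\Delta_W-\Delta_{W'})\langle b,\boldsymbol T\rangle\|\le4\kappa\sqrt{w_i}|a|.$$

The weights $w_i/w_j$ and $w_i/\omega_t$ form a gauge that equals one at $i$. Apply Lemma 3 to $b'$ with this gauge and the pairs $(W\cup i,W)$ and $(W'\cup i,W')$. This gives
$$\|\Delta_W\langle b',\boldsymbol T\rangle\|+\|\Delta_{W'}\langle b',\boldsymbol T\rangle\|\le4\kappa\sqrt{w_i}|a|.$$
Add the two bounds and use (1). ∎

It remains to construct gauges with small $w_i$.

**Proof of Theorem 2(a).**

*The walk.* Let $c_{jk}=\sum_t|a_{tj}a_{tk}|$ for $j\neq k$, and let $c_{jj}=0$. Consider the matrix $\mathsf M$ with diagonal entries $|a_j|^2$ and off-diagonal entries $-c_{jk}$. Because the model is pairwise, each source contributes a square to $x^\top\mathsf Mx$, of the form $(|a_{tj}|x_j-|a_{tk}|x_k)^2$ or $(a_{tj}x_j)^2$. Thus $\mathsf M$ is positive semidefinite.

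By the Perron–Frobenius theorem, the smallest eigenvalue of each irreducible block of $\mathsf M$ has a positive eigenvector. Hence some positive vector $v$ satisfies $\mathsf Mv\ge0$. Multiplying $E_j^*$ by $v_j$ changes no conditional expectation, so we may assume
$$\sum_kc_{jk}\le|a_j|^2\quad\text{for all }j.\tag{3}$$
Define a walk that moves from $j$ to $k$ with probability $c_{jk}/|a_j|^2$ and dies with the remaining probability. It follows edges of $\mathcal G$, and its law does not depend on $W$.

Fix $W$ and put $U=W\cup i$. For $j\in U$, let $h_j$ be the probability that the walk from $j$ reaches $U\setminus B_r$ without leaving $U$. Then $h_j=1$ on $U\setminus B_r$, and
$$\sum_{k\in U}c_{jk}h_k\le|a_j|^2h_j\quad\text{for all }j\in U.\tag{4}$$

*A Hardy inequality.* Fix $\zeta>0$ and let $y_j=\sqrt{(h_j+\zeta)/(1+\zeta)}$. By (3), inequality (4) also holds with $y^2$ in place of $h$. Averaging it with (3) gives
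$$|a_j|^2\ge\frac12\sum_{k\in U}c_{jk}\Big(1+\frac{y_k^2}{y_j^2}\Big).$$
We have $|\langle a_j,a_k\rangle|\le c_{jk}$ for $j\ne k$, and $2|x_jx_k|\le x_j^2y_k/y_j+x_k^2y_j/y_k$. Therefore
$$|x^0|^2\ge\sum_{j\in U}x_j^2\Big(|a_j|^2-\sum_{k\in U}c_{jk}\frac{y_k}{y_j}\Big)\ge\frac12\sum_{j,k\in U}c_{jk}x_j^2\Big(\frac{y_k}{y_j}-1\Big)^2.\tag{5}$$

*The gauge.* Let $\nu=1/(12\sqrt\kappa)$ and $w_j=y_j^\nu$. For each source $t$, choose $k\in U$ maximizing $|a_{tk}|y_k$, and set $\omega_t=w_k$.

Coordinate $t$ of $x^\pm-x^0$ vanishes unless $a_{tj}\ne0$ for some $j\in U\setminus k$. Such a $j$ is unique because the model is pairwise. The coordinate then equals $x_ja_{tj}(\sigma^{\pm\nu}-1)$, where $\sigma=y_k/y_j$.

The choice of $k$ gives $a_{tj}^2\le|a_{tj}a_{tk}|\sigma$. We also have
$$|\sigma^{\pm\nu}-1|\le2\nu|\sigma-1|/\sqrt\sigma .$$
Indeed, the right side is invariant under $\sigma\mapsto1/\sigma$, and for $\sigma\ge1$ concavity gives
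$$1-\sigma^{-\nu}\le\sigma^\nu-1\le2\nu(\sqrt\sigma-1).$$
The squared coordinate is thus at most $4\nu^2|a_{tj}a_{tk}|x_j^2(\sigma-1)^2$. Summing over $t$ and applying (5) yields
$$|x^\pm-x^0|^2\le8\nu^2|x^0|^2\le\epsilon^2|x^0|^2 .$$
We have constructed a gauge with $w_j=1$ on $W\setminus B_r$. Lemma 4 and the limit $\zeta\to0$ give
$$\|\Delta_Wf-\Delta_{W\cap B_r}f\|\le8\kappa^{3/2}h_i^{\nu/4}\|f\| .$$

*Averaging.* A walk from $i$ that exits $B_r$ visits at least $r+1$ distinct vertices other than $i$. Given $\tau_i=p$ and the trajectory, these vertices all lie in $W$ with probability at most $p^{r+1}$. Hence $\mathbb E_\tau(h_i\mid\tau_i=p)\le p^{r+1}$. Jensen's inequality gives
$$\mathbb E_\tau h_i^{\nu/4}\le\int_0^1p^{(r+1)\nu/4}dp\le\frac{48\sqrt\kappa}{r+1}.$$
The claim follows from the triangle inequality. ∎

**Proof of Theorem 2(b).** Scale each $E_j^*$ to unit variance, and let $\mathsf A$ have columns $a_j$. By (1), $\|\mathsf A\|_{\rm op}|x|\le\sqrt{\kappa\chi}\,|\mathsf Ax|$ for all $x$.

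Give vertex $j$ the level $\ell_j=\min\{\operatorname{dist}(i,j),r+1\}$. Give source $t$ the largest level $\ell'_t$ of a vertex $j$ with $a_{tj}\neq0$, or level zero if there is none. Then $a_{tj}\ne0$ implies $\ell'_t-\ell_j\in\{0,1\}$. Put
$$\lambda=1+\frac1{4\kappa\sqrt\chi},\qquad w_j=\lambda^{\ell_j-r-1},\qquad\omega_t=\lambda^{\ell'_t-r-1}.$$
We have $x^\pm-x^0=(\lambda^{\pm1}-1)\mathsf A'x$, where $\mathsf A'$ keeps the entries of $\mathsf A$ with $\ell'_t=\ell_j+1$. This matrix is a direct sum of submatrices of $\mathsf A$, so $\|\mathsf A'\|_{\rm op}\le\|\mathsf A\|_{\rm op}$. Condition (2) follows because $(\lambda-1)\sqrt{\kappa\chi}=\epsilon$. Apply Lemma 4 with $w_i=\lambda^{-r-1}$ and average over $W$. ∎

#### Theorem 3

All three constructions use $f=O_i$, so that
$$\eta(f)=1-\mathbb E_\tau\|\mathbb E(f\mid\boldsymbol O_W)\|^2/\|f\|^2 .$$

**Parts (a) and (b).** Take a tree of depth $r+1$ rooted at $i$. It is a path for (a) and a complete binary tree for (b). Let $j'$ denote the parent of $j$. Give each non-leaf $j$ a latent variable $L_j$, and give every vertex a variable $\widetilde E_j$. All of these are independent with density $g$. With $\zeta=N^{-r-2}$, set
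$$O_j=\begin{cases}L_i+\zeta\widetilde E_i&\text{if }j=i,\\ L_j-L_{j'}/N+\zeta\widetilde E_j&\text{if }j\text{ is another non-leaf},\\ -L_{j'}/N+\zeta'\widetilde E_j&\text{if }j\text{ is a leaf}.\end{cases}$$
Here $\zeta'=1$ in model 0 and $\zeta'=\zeta$ in model 1. The graph $\mathcal G$ is the tree with siblings joined. The ball $B_r$ consists of the non-leaves, so both models have the same law of $(f,\boldsymbol O_{B_r})$.

*Model 1.* If $K\not\subseteq B_r$, then $W$ contains a descending path $j_1,\dots,j_{r+1}$ from a child of $i$ to a leaf. The sum $-\sum_mN^mO_{j_m}$ telescopes to $L_i+O(1/N)$ in $L^2$. Hence $\eta_1(f)\le1-\rho(B_r)+o(1)$ as $N\to\infty$.

*Model 0.* The vector $\big(L_i,(O_j)_{j\ne i},(\widetilde E_j)_{j\in B_r}\big)$ is the image of $(\boldsymbol L,\widetilde{\boldsymbol E})$ under a square matrix that tends to a permutation matrix. Invertible linear changes of variables act continuously on $L^1$ densities. The law of this vector therefore converges in total variation to a product law.

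It follows that $\mathbb E(\phi(L_i)\mid(O_j)_{j\neq i})\to\mathbb E\phi(L_i)$ in $L^2$ for every bounded $\phi$. Truncation extends this to $\phi(L_i)=L_i$, because the law of $L_i$ is fixed. Hence $\eta_0(f)\to1$.

Lemma 1 now bounds the risk below by $\rho(B_r)/2$. On the path, $\rho(B_r)=1/(r+2)$. On the binary tree, a branching process with offspring law $\operatorname{Bin}(2,p)$ survives with probability $(2p-1)/p^2$ when $p\ge1/2$. Thus
$$\rho(B_r)\ge\int_{1/2}^1\frac{2p-1}{p^2}\,dp=2\ln2-1 .$$

**Part (c).** Let the root $i$ have one child. Every other vertex of depth at most $r$ has four children, grouped into two pairs. The edge above a vertex $j$ owns a fair bit $b_j$. Let $Z$ be the bit on the edge at the root. Vertices display the following digits, where each $P$ is a fresh private variable, uniform on $\{0,\dots,999\}$:

- The root displays $Z$.
- Any other non-leaf $j$ displays $b_j+b_k+b_l+2P$ for each of its pairs $\{k,l\}$.
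- A leaf displays $b_j+2P$ in system 1. In system 0, it displays $b_j+b_j'+2P$, where $b_j'$ is a private fair bit.

Apply Lemma 2. Only finitely many digit patterns occur, so the source laws and coefficients come from a list independent of $r$. The two models agree on $B_r$. We may choose $\delta$, independently of $r$, so that $|\eta(f)-\eta(Z)|\le0.001$ in both.

Every non-root $O_j$ has standard deviation above $500$. The latent term that it shares with its parent has standard deviation below $2$. Adjacent correlations are thus below $0.01$, and Gershgorin's theorem gives $\chi\le2$.

*Model 1.* Call $j$ *good* if $j\in W$ and either $j$ is a leaf or one of its pairs consists of two good vertices. The parities of the digits of $W$ determine $b_j$ for every good $j$.

If $\tau_i\ge0.95$, each non-root vertex is good with probability at least $0.9$. This follows by induction from the leaves, because
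$$0.95\,\big(1-(1-0.9^2)^2\big)>0.9 .$$
Hence $\eta_1(Z)\le1-0.05\cdot0.9=0.955$.

*Model 0.* Call a non-root digit $Y$ *leaky* if $\lfloor Y/2\rfloor\in\{0,1000\}$. Whatever the values of the bits, digits are leaky independently with probability $0.001$.

Reveal all non-root digits, together with every bit that occurs in a leaky digit. The likelihood of a non-leaky digit depends on its bits only through their parity. The conditional law of the bits is therefore uniform on the assignments with the observed parities and revealed values.

Call a non-root vertex *free* if it has no leaky digit and either it is a leaf or each of its pairs contains a free vertex. Suppose that the child of the root is free. Flip $Z$, and recursively flip the bit of one free child in each pair. At each leaf reached, flip the private bit as well. This preserves all parities and revealed values, so $Z$ is conditionally uniform.

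Each non-root vertex fails to be free with probability at most $0.003$. This again follows by induction, because $0.002+2(0.003)^2<0.003$. Conditioning on the digits of $W$ reveals no more than the above, so $\eta_0(Z)\ge0.997$.

We conclude that $\eta_0(f)-\eta_1(f)\ge0.04$. Lemma 1 gives risk at least $0.02$. ∎
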